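# Afterglow: The Square-Root Price of Concept Drift in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), a concept drift often changes what the labels mean while leaving the useful features intact. Adapting should then be cheaper than starting from scratch, and we determine how much cheaper it can be. Consider a large-margin classifier with a bounded number of labels and bounded scores. Its squared $\ell_1$ norm $M$ measures the cost of learning it once. If its labels are permuted over $S$ phases, restarting costs $MS$ errors, while unlimited computation achieves $\tilde O(M+S)$. We propose a polynomial-time server optimizer, AFTERGLOW, with error $\tilde O(M\sqrt S+S)$. It allows arbitrary client heterogeneity and participation, tolerates noise, and knows neither $M$, $S$, nor the drift times. Under a bipartite planted clique conjecture, we prove that no polynomial-time learner improves this rate by a polynomial factor, even with centralized i.i.d. inputs and announced drifts. We also give a trade-off between running time and error that connects the two rates.

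## 1. Introduction

Federated Learning (FL) trains a global model from updates computed by a changing set of clients (McMahan et al., 2017). The clients hold different data, the server cannot control which of them are available, and the relation between inputs and labels may change during training. The last phenomenon is called *concept drift*.

FLASH (Panchal et al., 2023) modifies adaptive server optimizers (Reddi et al., 2021) to handle drift. It raises the learning rate wherever the *gradient disparity*, the squared update minus its running second moment, is large. In experiments that swap labels and keep the inputs fixed, it recovers faster than a method that opens a new model. Its authors attribute this to features that survive the drift, but their analysis does not quantify the benefit.

**Problem.** How much can adaptation save over starting from scratch? Suppose that learning the concept once costs $M$ errors, and that training passes through $S$ phases with different labelings. Restarting costs $MS$. Ideally one would pay once for the features and a little for each relabeling, for a total of $M+S$.

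The obstacle is circular. Short phases can be pooled to learn the features only after their labelings are aligned, and aligning them requires the features. Exhaustive search breaks the circle. For models that select features from a large dictionary, the polynomial-time tracking bounds we know either charge $M$ again at every drift or grow polynomially with the dictionary.

**Proposed Approach.** Relabeling the classes permutes the rows of an update matrix $G$ and leaves $G^\top G$ unchanged. Squared updates can therefore be accumulated across drifts without aligning anything. AFTERGLOW discards its updates on a fixed set of scales, but permanently stores a matrix form of the gradient disparity and turns it into a learning-rate matrix. The average cost of a drift then falls like $M/\sqrt S$. Table 1 compares the rates.

*Table 1. Total error over $S$ phases with $d$ features. Logarithms are omitted, and the number of labels and the score bound are fixed.*

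| Learner | Total error | Time |
|---|---|---|
| Restarting, and earlier $\ell_1$ tracking bounds | $MS$ | polynomial |
| **AFTERGLOW** | $M\sqrt S+S$ | polynomial |
| **Lower bound under Assumption A.1** | $M^{1-o(1)}\sqrt S+S$ | any polynomial |
| **AFTERGLOW with $t$-feature sums** | $M+S+M\sqrt{S/t}$ | $d^{O(t)}$ |
| Unlimited computation | $M+S$ | exponential |

Our contributions are the following:

- We give a parameter-free optimizer that pays for its features $\sqrt S$ times rather than $S$ times. The guarantee covers any changing linear head on shared features.
- We prove a matching computational lower bound, under a planted clique conjecture.
- We show how additional time reduces the error, and match this trade-off unconditionally for a restricted class of statistics.

## 2. Related Work

AFTERGLOW is related to methods that track drift, remember past concepts, or learn their learning rates, and to reductions between planted problems.

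**Techniques to Track Concept Drift.** FEDDRIFT (Jothimurugesan et al., 2022) maintains several global models. Recent theory treats client-specific windows (Dorn et al., 2026), drift-dependent learning rates (Park et al., 2026), and the tracking error of Adam (Sahu et al., 2026). These works measure how far the objective moves. A label swap moves it as far as an unrelated concept would, so such measures cannot express the value of the surviving features.

**Techniques to Remember Past Concepts.** Tracking bounds for linear predictors charge for every switch (Herbster and Warmuth, 2001). Bousquet and Warmuth (2002) obtain an additive bound for recurring members of an explicit list of experts. For weighted votes of experts (Cesa-Bianchi et al., 2012), that bound is multiplied by the squared weight $M$, so it remains $MS$ up to logarithms.

The closest work is Herbster et al. (2020), which gives an efficient additive bound for recurring hypotheses in a kernel space. Its complexity measure is Euclidean and can be as large as $Md$ in our setting. Theorem 4.4 shows that, under the conjecture, no $\ell_1$ analogue of that additive bound exists.

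**Techniques to Learn Learning Rates.** Sutton (1992) tunes step sizes from correlations between present and past updates. Cutkosky and Sarlós (2019) learn preconditioning online. Khodak et al. (2019) and Denevi et al. (2019) learn a geometry across tasks with known boundaries. Our proof uses exponential betting potentials (Koolen and van Erven, 2015; Orabona and Pál, 2016), dyadic windows (Daniely et al., 2015), and windows measured in accumulated loss (Zhang et al., 2019). These tools are not new. We use them to control the entries of the disparity matrix, and show that this control gives the optimal polynomial-time rate.

**Techniques to Prove Computational Barriers.** Planted clique gives barriers for sparse PCA (Berthet and Rigollet, 2013) and online local learning (Awasthi et al., 2015). Our reduction uses the conversion of bits to Gaussians from Ma and Wu (2015) and Brennan et al. (2018), and the block rotations of Brennan and Bresler (2020). Theorem 4.5 parallels the subexponential trade-off for sparse PCA of Ding et al. (2019), although our upper bound makes no distributional assumption.

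## 3. Methodology

There are $k\ge2$ labels and $R\ge2$ rounds. An input is a feature vector $x\in[-1,1]^d$, such as the outputs of a dictionary of weak predictors or hidden units. In round $r$, the weighted data of the participating clients form a distribution $\mathcal P^{(r)}=\sum_c q_c\mathcal P_c^{(r)}$ on at most $m$ examples. The sequence of these distributions, which we call the *stream*, is arbitrary.

The error $e_r$ is the probability of a wrong prediction on $\mathcal P^{(r)}$, before the learner receives that round's feedback. The *total error* is $\mathcal E=\sum_r e_r$. It is the combined area of all accuracy dips, and at most $\mathcal E/\epsilon$ rounds have error above $\epsilon$.

### 3.1. Client-side Stateless Updates

The server broadcasts $\Theta\in\mathbb R^{k\times d}$, which predicts a label drawn from $p=\operatorname{softmax}(\Theta x)$. Predicting the most likely label at most doubles the error. Let $f_r(\Theta)=\mathbb E_{\mathcal P^{(r)}}[-\ln p_y]$. Each client returns one gradient step and its error. The server needs only their averages,

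$$\Delta^{(r)}=-\tfrac12\nabla f_r(\Theta)=\tfrac12\mathbb E\big[(\mathbf 1_y-p)x^\top\big],\qquad e_r=\mathbb E[1-p_y],\tag{1}$$

where $\mathbf 1_y$ is a standard basis vector.

### 3.2. Server-side Disparity Memory

Set
$$J=\lceil\log_2R\rceil+1,\qquad \delta=\frac1{3d^2J^2R},\qquad \iota=1+\ln\frac{2kR}{\delta}.$$
Throughout, $n$ ranges over $\mathcal N=\{1,2,4,\dots,2^{J-1}\}$ and $\lambda$ over $\{2^{-1},\dots,2^{-J}\}$. Let $\omega_n=4\iota\sqrt n$.

The server uses the error $\mathcal E$ accumulated so far as a clock. A *window of size $n$* is a maximal set of rounds that begin with the same value of $\lfloor\mathcal E/n\rfloor$. The matrix $G_n$ sums the updates in the current window, and $G_{n,i}$ is its $i$th column. The *disparity* $Q_n$ sums, over all windows so far, the square of the window's total update minus the squares of its individual updates.

Define
$$\psi_{n,i}=\sqrt{1+\|G_{n,i}\|_2^2/n},\qquad \phi_{n,i}=\delta\exp\Big(\frac{\psi_{n,i}}2-\frac{\mathcal E\bmod n}{2n}\Big).$$
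The learning-rate matrix is

$$(\Lambda_n)_{ij}=\frac{2\delta}{\omega_n}\sum_\lambda\lambda e^{-\lambda^2\mathcal E}\sinh\Big(\frac{\lambda (Q_n)_{ij}}{\omega_n}\Big)+\mathbb 1\{i=j\}\frac{\phi_{n,i}}{2n\psi_{n,i}}.\tag{2}$$

The second term reacts to large updates in the current window. The first term couples features whose updates have moved together in past windows, whatever the labels meant at the time.

**Algorithm 1: AFTERGLOW**

1. Set $\mathcal E\leftarrow0$, and $G_n\leftarrow0\in\mathbb R^{k\times d}$, $Q_n\leftarrow0\in\mathbb R^{d\times d}$ for all $n\in\mathcal N$.
2. **For** each round $r\in[R]$:
   1. Broadcast $\Theta^{(r)}=\sum_nG_n\Lambda_n$ and receive $\Delta=\Delta^{(r)}$ and $e_r$.
   2. For every $n$, set $Q_n\leftarrow Q_n+\Delta^\top G_n+G_n^\top\Delta$, and then $G_n\leftarrow G_n+\Delta$.
   3. For every $n$ with $\lfloor(\mathcal E+e_r)/n\rfloor>\lfloor\mathcal E/n\rfloor$, reset $G_n\leftarrow0$.
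   4. Set $\mathcal E\leftarrow\mathcal E+e_r$.

The server performs $O(Jd^2(k+J))$ operations per round.

## 4. Analysis of AFTERGLOW

We first bound the error of AFTERGLOW and then show that the bound is the best that efficient learners can achieve. Proofs are in Appendix A. The notation $\tilde O$ hides powers of logarithms of the problem parameters.

**Definition 4.1 (Shared Features).** Let $M,B\ge1$. A *comparator* is a sequence $U_r=A_rW$ with two properties.

- The rows $w_j$ of $W\in\mathbb R^{q\times d}$ satisfy $\sum_j\|w_j\|_1^2\le M$, and $\|Wx\|_2\le B$ for every input in the stream.
- The heads $A_r\in\mathbb R^{k\times q}$ satisfy $\|A_r\|_F\le a$. They are constant on each of at most $S$ intervals, called *phases*, that partition $[R]$.

A *label-swap stream* is one that has a comparator whose heads are permutation matrices and for which $(U_rx)_y\ge(U_rx)_j+1$ for every example $(x,y)$ of round $r$ and every $j\ne y$.

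**Theorem 4.2 (Error of AFTERGLOW).** *For any stream and any comparator, let*
$$\Gamma=a^2\big(\iota^{3/2}M\sqrt S+J^2B^2S\big)+S+\iota .$$
*Let $L_f=\sum_rf_r(U_r)$, and let $L_h=\sum_r\mathbb E\big[1-(U_rx)_y+\max_{j\neq y}(U_rx)_j\big]_+$ be the comparator's total hinge loss. Then, with absolute constants,*
$$\mathcal E\le L_h+O\big(\sqrt{\Gamma L_h}+\Gamma\big),\qquad \sum_rf_r(\Theta^{(r)})\le L_f+O\big(\sqrt{\Gamma L_f}+\Gamma\big).$$
*In particular, on every label-swap stream,*
$$\mathcal E=\tilde O\big(kM\sqrt S+kB^2S\big).$$

**Discussion.** The intuition is as follows. Suppose each phase costs $n$ errors. The disparity in the direction of the true classifier then grows like $Sn^2$, because every phase contributes with the same sign. The learning rate keeps each entry of the disparity near its noise level $n\sqrt S$. Hence $Sn^2\lesssim Mn\sqrt S$, which gives $n\lesssim M/\sqrt S$.

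The theorem also covers other drift patterns.

- *Recurrent drift* among $N$ unrelated classifiers, each satisfying the bounds $M$ and $B$ on the whole stream, is covered by stacking them in $W$. The cost is $\tilde O(kN(M\sqrt S+B^2S))$.
- Under *incremental drift*, where groups of clients switch in stages, the guarantee is relative to the best head for each stage.
- Clients that are served one after another may each use their own labeling. Each such client counts as a phase.

**Proposition 4.3 (Unconditional Baselines).** *Let $M\le d$ be a power of two. On binary label-swap streams with $B=1$ and $R=MS$, every learner has worst-case expected error at least $(M+S-1)/2$. A learner that erases its memory between phases has worst-case expected error at least $MS/2$.*

The next theorem uses the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020), stated as Assumption A.1. It says that a planted biclique cannot be detected efficiently when each of its sides is much smaller than the square root of the corresponding side of the graph.

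**Theorem 4.4 (Optimality in Polynomial Time).** *Suppose Assumption A.1 holds, and fix $\alpha\in(0,2]$ and $\epsilon>0$. No randomized polynomial-time learner has, for all large integers $M$, expected total error at most*
$$M^{1-\epsilon}\sqrt S$$
*on all label-swap streams with $k=2$, $B=3$, $S=\lfloor M^\alpha\rfloor$, $d=M^5$ and $R\le M^2$.*

*This holds even if each round has one example, the inputs are i.i.d. from a distribution that never changes, and the phase boundaries are announced. The learner may store all raw data and use any kind of predictor.*

**Discussion.** For $S\ge M^2$, the term $S$ dominates and Proposition 4.3 applies. So, under the conjecture, the polynomial-time cost of polynomially many label swaps is $(M\sqrt S+S)M^{\pm o(1)}$. At $S=M$, unlimited computation, polynomial time and restarting cost about $M$, $M^{3/2}$ and $M^2$, respectively. The upper bound permits adversarial clients and hidden drifts, while the lower bound uses neither. Neither therefore changes the worst-case exponent.

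For the last result, a *$t$-feature statistic* is a sum of terms, each of which depends on all labels and on the values of at most $t$ features across all rounds. This includes all polynomials of degree $t$.

**Theorem 4.5 (Trading Time for Error).**

*(a) Fix $k$ and $B$. For each integer $t\ge2$, a learner that knows $M$, $B$ and $m$ runs in time $(2d+1)^t\operatorname{poly}(d,m,R,t)$ and, on every label-swap stream, has*
$$\mathcal E=\tilde O\big(M+S+M\sqrt{S/t}\big).$$

*(b) Let $M\ge4$ be an integer, let $d=M^5$, and let $R\le\frac M4\sqrt{S/t}$ be a multiple of $S$. There is a law $\mathbb P$ that produces a binary label-swap stream with $B=3$ with probability at least $1-2Re^{-M/2}$, and for which every $t$-feature statistic $g$ satisfies*
$$(\mathbb E_{\mathbb P}g-\mathbb E_0g)^2\le\frac3M\operatorname{Var}_0g .$$
*The subscript $0$ refers to independent uniform signs for all features and labels.*

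**Discussion.** Taking $t=M$ in (a) gives $\tilde O(M+S)$, which matches Proposition 4.3. A learner with error $o(R)$ distinguishes $\mathbb P$ from pure noise. Part (b) says that $t$-feature statistics cannot do so, in the mean-variance sense, before order $M\sqrt{S/t}$ rounds. It needs no conjecture, but it is not a lower bound for all algorithms with running time $d^t$.

## 5. Conclusion

When features survive a drift, an efficient learner pays for them about $\sqrt S$ times over $S$ phases. A learning rate driven by accumulated gradient disparity achieves this, and under a planted clique conjecture no polynomial-time method does polynomially better. Our results are theoretical and concern linear models on a fixed dictionary. We have not established the optimal dependence on $k$, $B$ or the logarithmic factors. It also remains open whether the server's quadratic memory is necessary.

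## A. Analysis of AFTERGLOW

The following assumption is used only in Theorem 4.4.

**Assumption A.1 ($k$-part Bipartite Planted Clique; Brennan and Bresler, 2020).** Consider a binary matrix with $d$ columns and $\kappa b$ rows, split into $\kappa$ known blocks of $b$ rows. Under the null, all entries are independent fair bits. Under the alternative, one uniform row from each block and a uniform set $K$ of $s$ columns are chosen, and the entries where they meet are set to $1$. If $\kappa b$ and $d$ are polynomially related, $\kappa=o(\sqrt{\kappa b})$ and $s=o(\sqrt d)$, then no randomized polynomial-time test has vanishing error under both hypotheses.

### A.1. Upper Bounds

Since $\|\mathbf 1_y-p\|_2\le\sqrt2(1-p_y)$, Equation (1) gives, for every column $i$,

$$\|\Delta^{(r)}_i\|_2\le e_r\le1,\qquad \|\Delta^{(r)}W^\top\|_F\le Be_r.\tag{3}$$

Convexity and nonnegativity of $f_r$ give

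$$2\langle\Delta^{(r)},\Theta^{(r)}\rangle\le f_r(0)-f_r(\Theta^{(r)})\le\ln k.\tag{4}$$

**Lemma A.2 (Bounding the Disparity).** *On every stream:*

1. *$\|G_{n,i}\|_2\le2\iota\sqrt n$ at all times.*
2. *$\sum_r\langle\Delta^{(r)},\Theta^{(r)}\rangle\ge-1$.*
3. *After the last round, $|(Q_n)_{ij}|\le12\iota^{3/2}\sqrt{n(\mathcal E+4\iota)}$.*

*Proof.* Consider the potential
$$\Phi=\sum_n\Big[\sum_i\phi_{n,i}+\delta\sum_{\lambda,i,j}e^{-\lambda^2\mathcal E}\cosh\frac{\lambda(Q_n)_{ij}}{\omega_n}\Big].$$
Assume inductively that claim 1 holds at the start of round $r$, and write $\Delta=\Delta^{(r)}$. Primes denote values after the update and before any reset. In $\phi'_{n,i}$, the clock term is $(\mathcal E\bmod n)+e_r$. We use the inequality $\exp(z-z^2)\le1+z$ for $|z|\le\frac12$.

*Bounding the window terms.* Drop the indices on $\psi$ and $\phi$, and put $z=\langle G_{n,i},\Delta_i\rangle/(2n\psi)$. Since $\|G_{n,i}\|_2\le\sqrt n\,\psi$, we have $|z|\le\frac12$ and $z^2\le e_r/(4n)$. Concavity of the square root gives
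$$\frac{\psi'}2\le\frac\psi2+\frac{2\langle G_{n,i},\Delta_i\rangle+\|\Delta_i\|_2^2}{4n\psi}\le\frac\psi2+z+\frac{e_r}{4n}.$$
Therefore $\phi'\le\phi\exp(z-e_r/(4n))\le\phi(1+z)$.

*Bounding the disparity terms.* Let $X_{ij}=\langle\Delta_i,G_{n,j}\rangle+\langle G_{n,i},\Delta_j\rangle$. By induction, $|X_{ij}|\le\omega_ne_r$. So $z=\lambda X_{ij}/\omega_n$ satisfies $|z|\le\frac12$ and $z^2\le\lambda^2e_r$. Applying the inequality to $z$ and to $-z$ shows that, for every real $u$,
$$\exp(-\lambda^2e_r)\cosh(u+z)\le\cosh u+z\sinh u .$$

Sum both kinds of terms. By the symmetry of $Q_n$ and Equation (2),
$$\Phi'\le\Phi+\sum_n\langle\Delta,G_n\Lambda_n\rangle=\Phi+\langle\Delta^{(r)},\Theta^{(r)}\rangle .$$
A new or reset $\phi_{n,i}$ is at most $2\delta$. Initialization and all earlier resets thus contribute at most $\delta d^2J^2+2\delta dJR\le1$. With (4),

$$0\le\Phi'\le1+\sum_{r'\le r}\langle\Delta^{(r')},\Theta^{(r')}\rangle\le kR.\tag{5}$$

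Every term of $\Phi'$ is positive, so each is at most $kR$. Since $(\mathcal E\bmod n)+e_r\le2n$, we get $\psi'/2\le\ln(kR/\delta)+1\le\iota$. This closes the induction for claim 1. Claim 2 follows from (5).

At the end, (5) also gives $|(Q_n)_{ij}|/\omega_n\le\lambda\mathcal E+\iota/\lambda$ for every $\lambda$ in the grid. The number $\lambda_*=\sqrt{\iota/(\mathcal E+4\iota)}$ lies in $[2^{-J},\frac12]$. Choosing $\lambda\in(\lambda_*/2,\lambda_*]$ bounds the right side by $3\sqrt{\iota(\mathcal E+4\iota)}$, which proves claim 3. □

**Lemma A.3 (From Disparity to Drift).** *Let $V\ge\mathcal E+1$ and $S\le Z\le V$. Suppose that, after the last round, $\sum_jw_j^\top Q_nw_j\le M'\sqrt{nV}$ for all $n\in\mathcal N$ with $n\le V/Z$, where $M'\ge0$. Then*
$$\sum_r\langle\Delta^{(r)},U_r\rangle\le10a\sqrt{V\big(J^2B^2Z+M'\sqrt Z\big)}.$$

*Proof.* For a window $I$, let $G_I=\sum_{r\in I}\Delta^{(r)}$. The update of $Q_n$ telescopes to
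$$Q_n=\sum_{I\text{ of size }n}G_I^\top G_I-\sum_r\Delta^{(r)\top}\Delta^{(r)}.$$
By (3), for $n\le V/Z$,

$$\sum_{I\text{ of size }n}\|G_IW^\top\|_F^2\le B^2V+M'\sqrt{nV}.\tag{6}$$

Call the windows of size $1$ *cells*. They are indexed by consecutive integers, there are at most $\min(V,R)$ of them, and each has total error at most $2$. A window of size $n$ consists of the cells indexed by a dyadic interval of length $n$.

Fewer than $S$ cells meet more than one phase. By (3), they contribute at most $2aBS\le2aB\sqrt{ZV}$.

Let $n_*$ be the largest element of $\mathcal N$ that is at most $V/Z$. The cells contained in one phase form an interval. Split it into windows of size at most $n_*$, using at most two of each size below $n_*$. Over all phases, at most $2Z$ windows of each size are used. For size $n_*$, this holds because either $n_*>V/(2Z)$ or $n_*\ge R$.

The head $A$ is constant on each such window, and $\langle G_I,AW\rangle\le a\|G_IW^\top\|_F$. By Cauchy–Schwarz and (6), these windows contribute at most
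$$a\sqrt{2Z}\sum_{n\le n_*}\Big(B\sqrt V+\sqrt{M'}(nV)^{1/4}\Big)\le a\sqrt V\Big(\sqrt2JB\sqrt Z+9\sqrt{M'\sqrt Z}\Big).$$
Here we used $\sum_{n\le n_*}n^{1/4}\le6.3(V/Z)^{1/4}$. Adding the mixed cells raises the coefficient of $JB\sqrt Z$ to at most $4$. The claim follows from $4^2+9^2\le10^2$. □

***Proof of Theorem 4.2.*** We have $\sum_jw_j^\top Q_nw_j\le M\max_{i,i'}|(Q_n)_{ii'}|$. By Lemma A.2, Lemma A.3 applies with $Z=S$, $V=\mathcal E+S+4\iota$ and $M'=12\iota^{3/2}M$. It gives

$$\sum_r\langle\Delta^{(r)},U_r\rangle\le35\sqrt{\Gamma(\mathcal E+4\Gamma)}.\tag{7}$$

For an example with scores $u=U_rx$ and hinge loss $h$,
$$\langle\mathbf 1_y-p,u\rangle=\sum_{j\ne y}p_j(u_y-u_j)\ge(1-p_y)(1-h)\ge1-p_y-h .$$
Averaging over examples and summing over rounds yields

$$\mathcal E\le L_h+2\sum_r\langle\Delta^{(r)},U_r\rangle.\tag{8}$$

Substituting (7) and solving the quadratic inequality proves the first bound.

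For the second, let $F=\sum_rf_r(\Theta^{(r)})$. Then $\mathcal E\le F$, because $1-p_y\le-\ln p_y$. Convexity, (7) and claim 2 of Lemma A.2 give
$$F-L_f\le2\sum_r\langle\Delta^{(r)},U_r-\Theta^{(r)}\rangle\le70\sqrt{\Gamma(F+4\Gamma)}+2,$$
which is solved in the same way. A label-swap stream has $L_h=0$ and $a^2=k$. □

***Proof of Theorem 4.5(a).*** Let $t_0=\lfloor M/(3200kJ^2B^2)\rfloor$. If $t_0<2$, then $M=\tilde O(1)$ and Theorem 4.2 suffices. Otherwise we may assume $t\le t_0$, since $M\sqrt{S/t_0}=\tilde O(M+S)$.

*The learner.* Put $\theta=\sqrt{2\ln(2(m+k)Rt)}$ and $\xi=B+\theta\sqrt k$. Let $\mathcal V$ be the set of sums of $t$ vectors from $\{0,\pm\mathbf 1_1,\dots,\pm\mathbf 1_d\}$. For each $v\in\mathcal V$, add the feature $v^\top x/(\xi\sqrt t)$, clipped to $[-1,1]$.

Treat the original features as in Algorithm 1. For each new feature, keep its window sums $G_{n,v}$ and scalars $Q_{n,v}$. In a round that begins with $\|G_{n,v}\|_2\le2\iota\sqrt n$, use the first term of (2) as its scalar learning rate, with $Q_{n,v}$ as the disparity and $\delta/|\mathcal V|$ in place of $\delta$. Then add $2\langle\Delta_v,G_{n,v}\rangle$ to $Q_{n,v}$. In other rounds, use rate zero and leave $Q_{n,v}$ unchanged.

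Add the corresponding $\cosh$ terms to $\Phi$. They satisfy the same one-step inequality and initially total at most $\delta J^2\le1$. Hence $\Phi'\le2+\frac12R\ln k\le kR$, and claims 1 and 3 of Lemma A.2 remain valid for the original features. Set $\iota'=\iota+t\ln(2d+1)$ and $V=\mathcal E+S+4\iota'$. The proof of claim 3 bounds every $|Q_{n,v}|$ and every $|(Q_n)_{ij}|$ by
$$\Omega_n=12\iota\sqrt{\iota'nV}.$$

*Sparsifying a row.* We use Maurey's sampling argument. Fix the completed run, a size $n\le M/t$, and a row $w$ of $W$. Let $v$ be a sum of $t$ independent vectors, each equal to $\operatorname{sign}(w_i)\mathbf 1_i$ with probability $|w_i|/\sqrt M$ and to $0$ otherwise.

Each input satisfies $|\mathbb Ev^\top x|\le B\sqrt t$. Each partial sum $G$ in a window of size $n$ satisfies $\|Gw\|_2\le2nB$, and so $\|\mathbb EGv\|_2\le2B\sqrt{nt}$. Apply Hoeffding's inequality to the at most $mR$ inputs and to the $kR$ coordinates of the vectors $Gv$. Except with probability $2(m+k)Re^{-\theta^2/2}=1/t$, we have throughout the run
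$$|v^\top x|\le\xi\sqrt t,\qquad\|Gv\|_2\le2\iota\xi\sqrt{nt}.$$

On this event nothing is clipped or skipped, so $v^\top Q_nv=\xi^2tQ_{n,v}$. Off the event, $|v^\top Q_nv|\le t^2\Omega_n$. Thus $\mathbb Ev^\top Q_nv\le(\xi^2+1)t\Omega_n$. On the other hand, independence gives
$$\mathbb Ev^\top Q_nv\ge\frac{t(t-1)}Mw^\top Q_nw-t\Omega_n .$$
Therefore $w^\top Q_nw\le(\xi^2+2)M\Omega_n/(t-1)$. Summing over the $k$ rows verifies the hypothesis of Lemma A.3 with $M'=\tilde O(M/\sqrt t)$ and $Z=\max(S,Vt/M)$.

*Solving for the error.* If $\mathcal E\le V/2$, then $\mathcal E\le S+4\iota'=\tilde O(S+M)$. Otherwise (8) and Lemma A.3 give
$$V\le1600k\big(J^2B^2Z+M'\sqrt Z\big).$$
If $Z=S$, this is the desired bound. If $Z=Vt/M$, the first term on the right is at most $V/2$, because $t\le t_0$. Then $V\le(3200kM')^2t/M=\tilde O(M)$. □

### A.2. Lower Bounds

Write the two labels as $\pm1$. A vector $w$ represents the matrix $W$ with rows $w/2$ and $-w/2$, and a sign $\sigma_r$ represents the head. The margin condition becomes $\sigma_ry_rw^\top x_r\ge1$. Each round has one example.

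***Proof of Proposition 4.3.*** In every phase, present the rows of an $M\times M$ Hadamard matrix $H$, padded with zeros. Label them by $\sigma y$, where $y\in\{\pm1\}^M$ is uniform and $\sigma$ is a fresh uniform sign for each phase. The vector $w=H^\top y/M$ satisfies $Hw=y$ and $\|w\|_1\le\sqrt M\|w\|_2=\sqrt M$, so this is a label-swap stream.

Given the past, each label of the first phase is a fair coin, and so is the first label of every later phase. Given only the earlier rounds of the same phase, every label is a fair coin. □

For the remaining proofs, let $d=M^5$ and $s=M^2$. A *planted stream* is specified by a set $K$ of $s$ features, a bias $\beta\in[2/\sqrt M,1]$, and signs $\sigma_r$ that are constant on phases. Its labels $y_r$ are independent uniform signs, and $x_{r,i}=y_rz_{r,i}$. The $z_{r,i}$ are independent signs, also independent of the labels, with mean $\beta\sigma_r$ for $i\in K$ and mean $0$ otherwise.

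**Lemma A.4 (Planted Streams Are Label-Swap Streams).** *A planted stream is within total variation distance $2Re^{-M/2}$ of a random label-swap stream with parameters $M$ and $B=3$ and with i.i.d. inputs.*

*Proof.* The pairs $(\sigma_ry_r,\sigma_rz_r)$ are i.i.d., with a law that does not depend on the signs $\sigma_r$. The input $x_r$ is the product of the two components.

Let $w$ equal $2/(s\beta)$ on $K$ and $0$ elsewhere. Then $\|w\|_1=2/\beta\le\sqrt M$, and
$$\sigma_ry_rw^\top x_r=\frac2{s\beta}\sum_{i\in K}\sigma_rz_{r,i}.$$
By Hoeffding's inequality, this lies in $[1,3]$ except with probability $2e^{-s\beta^2/8}\le2e^{-M/2}$. Conditioning each round on that event keeps the inputs i.i.d. □

***Proof of Theorem 4.4.*** Suppose such a learner exists. Put $\zeta=\min(\alpha,\epsilon)/5$ and $\tau=1/\ln M$. Let $b$ be the largest power of two that is at most $M^{\alpha/2-\zeta}$, and set
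$$\kappa=\lfloor M^{\alpha/2-2\zeta}\rfloor,\qquad\ell=\Big\lfloor\frac{\tau^2M}{16b}\Big\rfloor,\qquad R=\kappa b\ell .$$
As $M\to\infty$, we have $\ell\to\infty$, $\kappa/b\to0$ and $s/\sqrt d\to0$. Also $\kappa b$ and $d$ are polynomially related, so Assumption A.1 applies. For large $M$,

$$\kappa b\le S,\qquad \frac{M^{1+\alpha/2-2\zeta}}{64\ln^2M}\le R\le M^2,\qquad M^{1-\epsilon}\sqrt S=o(R).\tag{9}$$

We convert the matrix of Assumption A.1 into a stream with $\kappa b$ phases of $\ell$ rounds.

*From bits to Gaussians.* Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $N(\tau,1)$ conditioned on $(-\infty,1/(2\tau)]$. The conditioning event has probability $1-M^{-\omega(1)}$. Hence, for large $M$, $\varphi_1/\varphi\le e^{1/2}/0.9<2$, and $\varphi_0=2\varphi-\varphi_1$ is a density.

Replace each bit $j$ by an independent sample from $\varphi_j$. This can be done by rejection sampling from $\varphi$, with acceptance probability $\frac12$. A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\tau,1)$, up to total variation $M^{-\omega(1)}$.

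*From rows to phases.* Let $H$ be a $b\times b$ Hadamard matrix. Index $\mathbb R^{b\ell}$ by a phase $j\in[b]$ and a position within that phase. For $h\in[b]$, let $v_h$ equal $H_{jh}/\sqrt{b\ell}$ throughout phase $j$. These vectors are orthonormal.

For each block and each column, let $Y_1,\dots,Y_b$ be the converted entries. Draw a fresh $g\sim N(0,I_{b\ell})$ and form
$$\tilde g=g+\sum_{h=1}^b\big(Y_h-\langle g,v_h\rangle\big)v_h .$$
If $Y\sim N(0,I)$, then $\tilde g\sim N(0,I)$. If $Y\sim N(\tau\mathbf 1_h,I)$, then $\tilde g\sim N(\tau v_h,I)$. Use the signs of $\tilde g$ as the values $z_{r,i}$ of this column in the block's $b\ell$ rounds. Finally, draw independent uniform labels and set $x_r=y_rz_r$.

The conversion takes polynomial time. Capping the rejection steps and using polynomially many bits of precision changes its output law by $o(1)$.

*The test.* Run the learner on this stream, and report a planted matrix if it makes fewer than $R/4$ mistakes.

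Under the null, the $z_r$ are independent and uniform, so the labels are independent of all inputs. The mistakes are independent fair coins, and the test errs with probability at most $e^{-R/8}$.

Under the alternative, condition on the planted rows and columns. Up to total variation $o(1)$, the output is a planted stream. Its sign in phase $j$ of a block with planted row $h$ is $H_{jh}$. Its bias is $\beta=\Pr(|N(0,1)|\le\nu)$, where $\nu=\tau/\sqrt{b\ell}\in[4/\sqrt M,1]$. Thus $\beta\ge\nu/2\ge2/\sqrt M$.

By Lemma A.4, the output is within $o(1)$ of a stream covered by the learner's guarantee. On that stream the expected number of mistakes is $o(R)$, by (9). Markov's inequality shows that the test errs with probability $o(1)$. This contradicts Assumption A.1. □

***Proof of Theorem 4.5(b).*** Let $\mathbb P$ be the planted stream with $\beta=2/\sqrt M$, a uniform set $K$, and $S$ phases of length $\ell=R/S$ with independent uniform signs. Lemma A.4 gives the first claim.

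Under the null, the monomials in the $y_r$ and in $z_{r,i}=y_rx_{r,i}$ form an orthonormal basis. A $t$-feature statistic is a combination of monomials whose $z$-part involves at most $t$ features. Under $\mathbb P$, every monomial containing some $y_r$ has mean zero. By Cauchy–Schwarz, it suffices to show that
$$\sum_T(\mathbb E_{\mathbb P}z^T)^2\le 3/M,$$
where $T$ ranges over the nonempty subsets of $[R]\times[d]$ that involve at most $t$ features.

Suppose that $T$ involves exactly the features in a set $C$ of size $c$. Then $\mathbb E_{\mathbb P}z^T=\beta^{|T|}\Pr(C\subseteq K)$ if $T$ has an even number of entries in every phase, and the mean is zero otherwise. Also $\Pr(C\subseteq K)\le(s/d)^c$. The contribution of $C$ is therefore at most
$$\Big(\frac sd\Big)^{2c}\Big[\frac{(1+\beta^2)^{\ell c}+(1-\beta^2)^{\ell c}}2\Big]^S\le\Big(\frac sd\Big)^{2c}\cosh(\beta^2\ell c)^S\le\Big(\frac sd\Big)^{2c}e^{S\beta^4\ell^2c^2/2}.$$
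The hypothesis on $R$ gives $S\beta^4\ell^2=16R^2/(SM^2)\le1/t$, so the last factor is at most $e^{c/2}$. There are at most $d^c$ sets of size $c$, and $s^2/d=1/M$. The total is at most $\sum_{c\ge1}(\sqrt e/M)^c\le3/M$. □
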